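\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf\large A Short Proof of the Oracle Property for Feature Selection with a Tensor Product Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features can be selected nonparametrically by penalizing the weights of a tensor product kernel. The main theorem of Yu, Wang and Zeng (2021) states that this criterion has a local minimizer which attains the Bayes risk asymptotically and selects exactly the important features. In this paper, we first observe that the eigenvalue condition of that theorem contradicts its rate condition, so the printed statement has a proof of a few lines but is vacuous. We then replace the eigenvalue condition by one that can be satisfied, keep all other assumptions, and prove every conclusion by a short argument. The local minimizer is an explicit corner of the parameter box. The proof consists of a tangent line inequality, a leave-one-out comparison and one use of the bounded differences inequality; no covering numbers or empirical process theory are needed. Finally, we verify the new condition for independent and for smoothly dependent noise features, and show by counterexamples that the resulting thresholds for the tuning exponents are sharp.
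\end{abstract}

\section{Introduction}

Studies that record many features on each subject usually ask both for a good prediction rule and for the few features on which it depends. A method that recovers these features with probability tending to one, and predicts as though they were known, is said to have the oracle property.

For linear models, this property is well understood. \citet{fan2001} established it for a local minimizer of a nonconcave penalized likelihood, and \citet{zhao2006} and \citet{wainwright2009} identified the design conditions under which the Lasso selects correctly. Nonlinear effects were accommodated by \citet{lin2006} and \citet{ravikumar2009} through ANOVA and additive decompositions. To allow general interactions, \citet{bach2009} selected among the components of a product kernel, while \citet{allen2013} placed feature weights inside the kernel. For weights of the latter type and squared loss, \citet{ruan2021} wrote the gradient of the profiled objective as a quadratic form in the residuals, and obtained finite-sample selection guarantees through metric entropy bounds.

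\citet{yu2021}, hereafter YWZ, combined a weighted tensor product kernel with a general convex loss and a truncated Lasso penalty. Their Theorem 3 asserts the oracle property under five conditions, (C1)--(C5). The proof they outline needs a density theorem for the kernel space, a bracketing entropy bound based on \citet{steinwart2007}, and concentration inequalities for empirical processes, first for the risk and again for the Karush--Kuhn--Tucker conditions. We know of no other proof. All our references are to the main text of the March 2021 preprint; we have not seen its supplement or any later version.

In this paper, we prove that theorem both as printed and in a repaired form. As printed, it is true because (C4) and (C5) cannot hold together. This is a complete proof, but it says nothing about the estimator, and deleting the impossible inequality from (C4) makes the theorem false. We therefore introduce a substitute, (C4$'$), and derive the same conclusions from it. The simplification comes from fixing the candidate weights in advance, at their upper bound for important features and at zero for the others. The fit at these weights does not involve the noise features. We can thus condition on it, and no uniform bound over a function class is required.

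The ingredients have earlier sources. Fitting on the true support and checking a strict dual inequality is the primal--dual witness method of \citet{wainwright2009}. The dual bound on the profiled objective is standard in multiple kernel learning \citep{rakotomamonjy2008}, and monotonicity in the weights of a polynomial combination of kernels was used by \citet{cortes2009}. The leave-one-out comparison follows \citet{bousquet2002} and \citet{zhang2003}; we run it inside an $L_2$ ball so that the loss conditions of YWZ suffice. Each of these steps is proved below, and no result of YWZ is used.

Section 2 recalls the estimator. Section 3 gives two preparatory theorems and then the main theorem, with its whole proof. Section 4 verifies (C4$'$) for two classes of designs, Section 5 contains the counterexamples, and Section 6 discusses the scope of the results.

\section{Method}

Let $(Y_i,\Xb_i)$, $i=1,\dots,n$, be independent copies of $(Y,\Xb)$, where $\Xb=(X_1,\dots,X_{p_n})$, and let $\Pn$ be their empirical measure. For a fixed $M>0$ and $\bl\in[0,M]^{p_n}$, define
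\[
\kappa_{\bl}(\Xb,\Xb')=\prod_{m=1}^{p_n}\{1+\lambda_m\kappa_n(X_m,X_m')\},\qquad
\kappa_n(x,x')=\exp\{-(x-x')^2/(2\sigma_n^2)\}.
\]
Write $\cH_{\bl}$ for the reproducing kernel Hilbert space (RKHS) of $\kappa_{\bl}$, $\|\cdot\|_{\bl}$ for its norm and $\Kb_{\bl}$ for the $n\times n$ Gram matrix. Given a nonnegative convex loss $l$, let $\widehat f_{\bl}$ attain
\[
J(\bl)=\min_{f\in\cH_{\bl}}\big\{\Pn l(Y,f(\Xb))+\gamma_{1n}\|f\|_{\bl}^2\big\}.
\]
The criterion of YWZ, after minimization over $f$, is
\[
L_n(\bl)=J(\bl)+\gamma_{2n}\sum_{m=1}^{p_n}\lambda_mI(\lambda_m<M/2),\qquad \bl\in[0,M]^{p_n}.
\]

The Bayes function $f_0$, which minimizes $E[l(Y,f(\Xb))]$, depends only on the important features $\Zb=(X_1,\dots,X_q)$. We write $\cE(f)=E[l(Y,f)-l(Y,f_0)]$ for the excess risk at a new observation, $l_2(y,t)=\partial l(y,t)/\partial t$, and $\|\cdot\|_2$ for the $L_2(P)$ norm. As is implicit in YWZ, $q$ and the law of $(Y,\Zb)$ are fixed, $l_2$ exists, and $f_0\in L_2(P)$.

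Our candidate for the local minimizer is
\[
\bl^*=(M,\dots,M,0,\dots,0),
\]
with $q$ nonzero entries. Its kernel $K=\kappa_{\bl^*}$ involves only $\Zb$. We denote the corresponding space, norm, Gram matrix and fit by $\cH$, $\|\cdot\|$, $\Kb$ and $\widehat f$. With $\Phi(z)=K(\cdot,z)$ and $B=(1+M)^q$, we have $\|\Phi(z)\|^2=B$, and so $|f(z)|\le\sqrt B\|f\|$ for $f\in\cH$. Finally, set
\[
r_i=l_2(Y_i,\widehat f(\Zb_i)),\qquad V=\frac1n\sum_{i=1}^nr_i^2,
\]
and, for $m>q$,
\[
\Db_m=\big(K(\Zb_i,\Zb_j)\kappa_n(X_{im},X_{jm})\big)_{i,j\le n},\qquad
W_m=\Big\|\frac1n\sum_{i=1}^nr_i\,\Phi(\Zb_i)\otimes\kappa_n(\cdot,X_{im})\Big\|.
\]
The last norm is that of the Hilbert tensor product, so $W_m^2=n^{-2}r^T\Db_mr$.

\section{Theoretical Properties}

We begin with two theorems about the candidate $\bl^*$. The first is deterministic and reduces local optimality to a bound on the $W_m$. The second controls the fit $\widehat f$.

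\begin{theorem}\label{thm:corner}
If $W_m^2<4\gamma_{1n}\gamma_{2n}$ for all $m>q$, then $\bl^*$ is a local minimizer of $L_n$.
\end{theorem}

\begin{proof}
Let $w_{\bl}=n^{-1}\sum_ir_i\kappa_{\bl}(\cdot,\Xb_i)$ and $Q(\bl)=\|w_{\bl}\|_{\bl}^2=n^{-2}r^T\Kb_{\bl}r$. The first-order condition for $\widehat f$ gives
\begin{equation}\label{eq:foc}
w_{\bl^*}=-2\gamma_{1n}\widehat f,\qquad Q(\bl^*)=4\gamma_{1n}^2\|\widehat f\|^2.
\end{equation}
Bound each $l(Y_i,\cdot)$ below by its tangent at $\widehat f(\Zb_i)$ and complete the square. For $f\in\cH_{\bl}$,
\begin{align*}
\Pn l(Y,f)+\gamma_{1n}\|f\|_{\bl}^2
&\ge\Pn l(Y,\widehat f)-\langle w_{\bl^*},\widehat f\rangle+\langle w_{\bl},f\rangle_{\bl}+\gamma_{1n}\|f\|_{\bl}^2\\
&\ge\Pn l(Y,\widehat f)+2\gamma_{1n}\|\widehat f\|^2-Q(\bl)/(4\gamma_{1n}).
\end{align*}
Hence
\begin{equation}\label{eq:dual}
J(\bl)-J(\bl^*)\ge-\{Q(\bl)-Q(\bl^*)\}/(4\gamma_{1n}).
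\end{equation}
Products of positive semidefinite kernels are positive semidefinite, so $Q$ is a polynomial in $\bl$ with nonnegative coefficients. Put $s=\sum_{m>q}\lambda_m$. Raising $\lambda_1,\dots,\lambda_q$ to $M$ and expanding in the other coordinates, with the sample fixed, we get $Q(\bl)\le Q(\bl^*)+\sum_{m>q}\lambda_mW_m^2+O(s^2)$. Near $\bl^*$ the penalty equals $\gamma_{2n}s$. Thus
\[
L_n(\bl)-L_n(\bl^*)\ge\Big(\gamma_{2n}-\max_{m>q}\frac{W_m^2}{4\gamma_{1n}}\Big)s-O(s^2),
\]
which is nonnegative for small $s$.
\end{proof}

From now on $(Y,\Xb)$ has bounded support, as in YWZ, whose conditions on the loss are the following.

\medskip\noindent
(C1). $l(y,t)$ is convex in $t$, and Lipschitz in $t$ on bounded sets.

\noindent
(C2). For some $\delta,c_1>0$, $\cE(f)<\delta$ implies $\cE(f)\ge c_1\|f-f_0\|_2^2$.

\noindent
(C3). For some $c_2$ and all $f$, $\|l_2(Y,f)-l_2(Y,f_0)\|_2\le c_2\|f-f_0\|_2$.

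\medskip\noindent
Applying (C3) to $f$ and to the zero function shows that
\begin{equation}\label{eq:score}
\|l_2(Y,f)\|_2\le C_0:=\|l_2(Y,0)\|_2+c_2\|f_0\|_2+c_2<\infty\quad\text{if }\|f-f_0\|_2\le1.
\end{equation}
The accuracy of $\widehat f$ will be measured by the deterministic sequence
\[
e_n=\inf_{f\in\cH}\{\cE(f)+\gamma_{1n}\|f\|^2\}+\frac1{n\gamma_{1n}}.
\]

\begin{theorem}\label{thm:loo}
Under (C1)--(C3), if $e_n\to0$, then $\cE(\widehat f)+\gamma_{1n}\|\widehat f\|^2=O_P(e_n)$ and $V=O_P(1)$.
\end{theorem}

\begin{proof}
Choose $f_n\in\cH$ with $\cE(f_n)+\gamma_{1n}\|f_n\|^2\le e_n$. By (C2), for large $n$ it lies in the closed convex set $\cC=\{f\in\cH:\|f-f_0\|_2\le1\}$. Add one independent observation to the sample, and let $g_N$ be the unique minimizer over $\cC$ of
\[
F_N(f)=\sum_{i=1}^Nl(Y_i,f(\Zb_i))+n\gamma_{1n}\|f\|^2.
\]
Fix $N\in\{n-1,n\}$, abbreviate $(Y_{N+1},\Zb_{N+1})$ to $(y,z)$, and put
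\[
h=g_N-g_{N+1},\qquad t=h(z),\qquad u=l_2(y,g_N(z)),\qquad v=l_2(y,g_{N+1}(z)).
\]
Optimality over $\cC$ gives $\langle\nabla F_N(g_N),h\rangle\le0\le\langle\nabla F_N(g_{N+1}),h\rangle+vt$. Since $F_N$ is strongly convex and $l_2(y,\cdot)$ is nondecreasing,
\[
2n\gamma_{1n}t^2/B\le2n\gamma_{1n}\|h\|^2\le\langle\nabla F_N(g_N)-\nabla F_N(g_{N+1}),h\rangle\le vt\le ut.
\]
It follows that $|v|\le|u|$ (if $t=0$, then $u=v$) and that
\[
l(y,g_N(z))-l(y,g_{N+1}(z))\le ut\le Bu^2/(2n\gamma_{1n}).
\]
Because $g_N\in\cC$ is independent of $(y,z)$, \eqref{eq:score} gives $Eu^2\le C_0^2$. Take expectations, and use the symmetry of $g_{N+1}$ in its observations and then $F_{N+1}(g_{N+1})\le F_{N+1}(f_n)$:
\[
E\,\cE(g_N)+\frac{n\gamma_{1n}}{N+1}E\|g_{N+1}\|^2
\le\frac{EF_{N+1}(g_{N+1})}{N+1}-E\,l(Y,f_0)+\frac{BC_0^2}{2n\gamma_{1n}}
\le(1+BC_0^2)e_n.
\]
The case $N=n$ gives $\cE(g_n)=O_P(e_n)$. The case $N=n-1$ gives $\gamma_{1n}\|g_n\|^2=O_P(e_n)$, and also $E\,\Pn l_2(Y,g_n)^2=Ev^2\le C_0^2$. Finally, (C2) implies $\|g_n-f_0\|_2<1$ with probability tending to one. On that event $g_n$ is interior to $\cC$, so $g_n=\widehat f$ by convexity.
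\end{proof}

We turn to the main theorem. The remaining two conditions of YWZ concern the design and the tuning parameters.

\medskip\noindent
(C4). For any $\bl$ with $\lambda_m=0$ for $m>q$, let $\Lambda_{\max}$ and $\Lambda_{\min}$ be the extreme eigenvalues of
\[
\mathbf A=\big(E[\kappa_{\bl}(\Xb_i,\Xb)\kappa_{\bl}(\Xb_j,\Xb)\mid X_{q+1},\dots,X_{p_n}]\big)_{i,j\le n}.
\]
Almost surely, for some constant $c$, $\Lambda_{\max}/\Lambda_{\min}\le c\sigma_n^{-1/2}$ and $E[\Lambda_{\min}\kappa_n(x,X_m)^2]\le c\sigma_n^{1/2}$ for $m>q$.

\noindent
(C5). $\sigma_n=n^{-\alpha_1}$, $\gamma_{1n}=n^{-\alpha_2}$ and $\gamma_{2n}=n^{-\alpha_3}$ with positive exponents,
\[
\alpha_3<\min\Big\{\tfrac14\big(1+\tfrac{q\alpha_1}2+\alpha_2\big),\ 1-(2+q)\alpha_1-\alpha_2,\ \tfrac{\alpha_1}2,\ \tfrac{\alpha_2}2\Big\},
\]
and $\log p_n=o(n^{1-(2+q)\alpha_1-\alpha_2-\alpha_3})$.

\medskip\noindent
To state our substitute for (C4), let $\cF$ be the $\sigma$-field generated by $(Y_i,\Zb_i)$, $i\le n$, and let $\preceq$ denote the positive semidefinite order.

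\medskip\noindent
(C4$'$). $e_n\to0$, and there are constants $\epsilon_n\to0$ such that, with probability tending to one,
\[
E[\Db_m\mid\cF]\preceq\epsilon_n\gamma_{2n}\big(e_n^{-1}\Kb+n\gamma_{1n}\Ib\big)\quad\text{for all }m>q.
\]

Condition (C4$'$) bounds the eigenvalues of one design matrix relative to another, and plays the part of the irrepresentable condition for the Lasso. It does not refer to the fitted function. Section 4 derives it from explicit assumptions on the distribution.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3), (C5), and either (C4) or (C4$'$). Then $L_n$ has a local minimizer $\widehat{\bl}_n$ such that
\begin{enumerate}
\item[(a)] $\cE(\widehat f_{\widehat{\bl}_n})\to0$ in probability;
\item[(b)] with probability tending to one, $\widehat\lambda_{nm}>0$ for all $m\le q$;
\item[(c)] with probability tending to one, $\widehat\lambda_{nm}=0$ for all $m>q$.
\end{enumerate}
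Moreover, $\widehat{\bl}_n=\bl^*$ with probability tending to one, and the excess risk in (a) is $O_P(e_n)$.
\end{theorem}

\begin{proof}[Proof under (C4)]
For any $\bl\in[0,M]^q\times\{0\}^{p_n-q}$, all entries of $\mathbf A$ lie in $[1,B^2]$. Hence $\Lambda_{\max}\ge n^{-1}\mathbf 1^T\mathbf A\mathbf 1\ge n$ and $\Lambda_{\min}\le A_{11}\le B^2$. Condition (C4) then requires $n\le cB^2n^{\alpha_1/2}$, whereas (C5) implies $\alpha_1<1$. The hypotheses are contradictory, and the assertion holds vacuously.
\end{proof}

\begin{proof}[Proof under (C4$'$)]
The vector $r$ is $\cF$-measurable. By (C4$'$), \eqref{eq:foc} and Theorem \ref{thm:loo}, with probability tending to one,
\begin{equation}\label{eq:mean}
\max_{m>q}E[W_m^2\mid\cF]\le\epsilon_n\gamma_{1n}\gamma_{2n}\big(4\gamma_{1n}\|\widehat f\|^2/e_n+V\big)\le\gamma_{1n}\gamma_{2n}.
\end{equation}
The bounded differences inequality \citep{mcdiarmid1989} states that if a function $W$ of independent variables changes by at most $d_i$ when the $i$th variable is changed, then $\Pr(W\ge EW+t)\le\exp(-2t^2/\sum_id_i^2)$ for $t>0$. Given $\cF$, the variables $X_{1m},\dots,X_{nm}$ are independent. Since $\kappa_n(\cdot,x)-\kappa_n(\cdot,x')$ has squared norm at most $2$, changing $X_{im}$ changes $W_m$ by at most $\sqrt{2B}|r_i|/n$. Take $t=(\gamma_{1n}\gamma_{2n})^{1/2}$. On the event \eqref{eq:mean},
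\[
\Pr\Big(\max_{m>q}W_m^2\ge4\gamma_{1n}\gamma_{2n}\,\Big|\,\cF\Big)\le p_n\exp\Big(-\frac{n\gamma_{1n}\gamma_{2n}}{BV}\Big),
\]
where the right side is read as zero if $V=0$. It tends to zero in probability, because $V=O_P(1)$ and (C5) gives $\log p_n=o(n\gamma_{1n}\gamma_{2n})$. By Theorem \ref{thm:corner}, $\bl^*$ is therefore a local minimizer with probability tending to one. Set $\widehat{\bl}_n=\bl^*$ on that event. This gives (b) and (c), and Theorem \ref{thm:loo} gives (a) with its rate.

Off that event, take a global minimizer. One exists because the penalty is lower semicontinuous, and so is $J$, since the derivation of \eqref{eq:dual} applies at any base point.
\end{proof}

The case (C4) is Theorem 3 of YWZ. In the case (C4$'$), the only part of (C5) that we used is $\log p_n=o(n\gamma_{1n}\gamma_{2n})$. The argument thus permits $\log p_n$ to be larger than in (C5) by a factor $\sigma_n^{-(2+q)}$.

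\section{Application}

We apply Theorem \ref{thm:main} to two classes of designs. The first places no smoothness requirement on $f_0$. The second lets the noise features depend on the important ones, with a strength that need not decrease with $n$. In both, the dependence among the noise features is arbitrary. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $m$.

\begin{theorem}\label{thm:designs}
Under (C1)--(C3) and (C5), Condition (C4$'$) holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\alpha_2>q\alpha_1$, and each $X_m$ with $m>q$ is independent of $(Y,\Zb)$ and satisfies $\sup_xE[\kappa_n(x,X_m)^2]\le c\sigma_n^{1/2}$.
\item[(ii)] $\alpha_2>(2q-1)\alpha_1+\alpha_3$, $f_0$ has a version in $C^\infty(\mathbb R^q)$, and each $X_m$ with $m>q$ has, given $(Y,\Zb)$, a density $\pi_m(x,\Zb)$ on a fixed bounded interval. Here $\pi_m(x,\cdot)\in C^\infty(\mathbb R^q)$, and this function and each of its derivatives are bounded on bounded sets, uniformly in $x$, $m$ and $n$.
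\end{enumerate}
\end{theorem}

The moment bound in (i) is the second inequality of (C4) without the factor $\Lambda_{\min}$, and it holds for uniformly bounded densities. The choice $\alpha_1=1/(8q)$, $\alpha_2=1/2$, $\alpha_3=1/(32q)$ meets all the restrictions on the exponents.

\begin{proof}
We first bound $e_n$. Let $\varphi$ be the $N(0,\sigma_n^{-2})$ density and $\varphi_q(\omega)=\prod_{j\le q}\varphi(\omega_j)$. The RKHS of the Gaussian kernel $G(z,z')=\prod_{j\le q}\kappa_n(z_j,z_j')$ consists of the real functions $f(z)=\int e^{\mathrm i\omega^Tz}\widetilde f(\omega)\,d\omega$ with $\|f\|_G^2=\int|\widetilde f|^2/\varphi_q<\infty$ \citep[Theorem 10.12]{wendland2005}. Adding a positive semidefinite kernel to a kernel enlarges the RKHS and does not increase norms \citep{aronszajn1950}. Since $K-M^qG$ is positive semidefinite, $\|f\|^2\le M^{-q}\|f\|_G^2$.

For $g\in C_c^\infty(\mathbb R^q)$, define $g^{(n)}$ by restricting $\widetilde g$ to the ball $|\omega|\le1/\sigma_n$. On this ball $\varphi_q\ge c\sigma_n^q$, and $\widetilde g$ decays faster than any power. Hence
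\begin{equation}\label{eq:approx}
\|g^{(n)}\|_G^2=O(\sigma_n^{-q}),\qquad\sup|g^{(n)}-g|=O(1/n).
\end{equation}
Convexity and \eqref{eq:score} give $\cE(f)\le C_0\|f-f_0\|_2$ when $\|f-f_0\|_2\le1$. So, for each fixed $g$ with $\|g-f_0\|_2<1$,
\begin{equation}\label{eq:en}
e_n\le C_0\|g-f_0\|_2+O\{\gamma_{1n}\sigma_n^{-q}+(n\gamma_{1n})^{-1}\}.
\end{equation}
As $C_c^\infty(\mathbb R^q)$ is dense in $L_2$ of the law of $\Zb$, we have $e_n\to0$ whenever $\alpha_2>q\alpha_1$. This covers both cases. Since $n\gamma_{1n}\gamma_{2n}\to\infty$, it remains to show that
\begin{equation}\label{eq:goal}
E[\Db_m\mid\cF]\preceq b_n\Kb+C\Ib\quad\text{with }b_ne_n=o(\gamma_{2n}).
\end{equation}

In case (i), $E[\Db_m\mid\cF]=\theta_m\Kb+(1-\theta_m)B\Ib$, where $\theta_m=E\kappa_n(X_{1m},X_{2m})$. The Gaussian integrals
\[
\kappa_n(x,x')=\sqrt{2/\pi}\,\sigma_n^{-1}\int\kappa_n(x,u)^2\kappa_n(u,x')^2\,du,\qquad\int\kappa_n(x,u)^2\,du=\sqrt\pi\sigma_n
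\]
give $\theta_m\le\sqrt2c\sigma_n^{1/2}$. This is $o(\gamma_{2n})$ because $\alpha_3<\alpha_1/2$, and \eqref{eq:goal} follows.

In case (ii), fix $a\in\mathbb R^n$ and let $U(x)=\sum_ia_i\pi_m(x,\Zb_i)\Phi(\Zb_i)$. Separating the diagonal terms,
\[
a^TE[\Db_m\mid\cF]a\le B|a|^2+\iint\kappa_n(x,x')\langle U(x),U(x')\rangle\,dx\,dx'\le B|a|^2+C\sigma_n\sup_x\|U(x)\|^2.
\]
Put $S(\xi)=\sum_ja_je^{\mathrm i\xi^T\Zb_j}$ and $\nu=\{\delta_0+M\varphi(t)\,dt\}^{\otimes q}$. Then $K(z,z')=\int e^{\mathrm i\xi^T(z-z')}\nu(d\xi)$, so
\[
a^T\Kb a=\int|S|^2\,d\nu\ge M^q\int|S|^2\varphi_q.
\]
Multiply $\pi_m(x,\cdot)$ by a fixed smooth cutoff equal to one on the support of $\Zb$. For a fixed $k\ge1+2/\alpha_1$, its Fourier transform is then bounded by $Cw(\omega)$, where $w(\omega)=\prod_j(1+|\omega_j|)^{-k}$. By the Cauchy--Schwarz inequality,
\[
\|U(x)\|^2\le C\iint|S(\xi+\omega)|^2w(\omega)\,d\omega\,\nu(d\xi).
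\]
The region where some $|\omega_j|>\sigma_n^{-1/2}$ or some $|\xi_j|>\sigma_n^{-3/2}$ has measure $O(1/n)$. As $|S|^2\le n|a|^2$, it contributes at most $C|a|^2$. On its complement,
\[
1\le C\sigma_n^{-1}\varphi(\omega_j),\qquad\varphi(\xi_j)\le e^{3/2}\varphi(\xi_j+\omega_j).
\]
In each coordinate, use the first bound for the atom $\delta_0$ and the second for the Gaussian part of $\nu$. The image of the restricted product measure under $(\xi,\omega)\mapsto\xi+\omega$ then has density at most $C\sigma_n^{-q}\varphi_q$. Therefore $\|U(x)\|^2\le C\sigma_n^{-q}a^T\Kb a+C|a|^2$, and we may take $b_n=C\sigma_n^{1-q}$. In \eqref{eq:en} we may take $g=f_0$ on the support of $\Zb$, so
\[
b_ne_n=O\{\gamma_{1n}\sigma_n^{1-2q}+\sigma_n^{1-q}/(n\gamma_{1n})\}.
\]
The first term is $o(\gamma_{2n})$ by the assumption on $\alpha_2$, and the second is $o(\gamma_{2n})$ by (C5).
\end{proof}

\section{Counterexamples}

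We now show that the impossible inequality in (C4) cannot just be deleted, and that neither lower bound on $\alpha_2$ in Theorem \ref{thm:designs} can be reduced. Take squared loss and $p_n=q+1$. For $\rho\in\{0,1\}$, let $\Xb$ have density
\[
2^{-q-1}(1+\rho x_1\cdots x_{q+1})\quad\text{on }[-1,1]^{q+1},
\]
and let $Y=X_1\cdots X_q$. Then $\Zb$ is uniform, $f_0(\Zb)=Y$, and (C1)--(C3) hold. The second inequality of (C4) also holds, since $\Lambda_{\min}\le B^2$ and $X_{q+1}$ is uniform. The model meets the distributional assumptions of Theorem \ref{thm:designs}(i) when $\rho=0$, and those of Theorem \ref{thm:designs}(ii) when $\rho=1$.

\begin{theorem}\label{thm:counter}
In this model, assume (C5).
\begin{enumerate}
\item[(i)] If $\alpha_2<q\alpha_1$, then $\cE(\widehat f_{\bl})\ge3^{-q}-o(1)$, uniformly over all $\bl$ with $\lambda_{q+1}=0$.
\item[(ii)] If $\rho=1$ and $q\alpha_1\le\alpha_2<(2q-1)\alpha_1+\alpha_3$, then, with probability tending to one, no local minimizer of $L_n$ has $\lambda_{q+1}=0$.
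\end{enumerate}
\end{theorem}

Both ranges contain exponents allowed by (C5): take $\alpha_1$ and $\alpha_2$ small, and then $\alpha_3$ smaller still.

\begin{proof}
Let $\lambda_{q+1}=0$, and write $f=\widehat f_{\bl}$, $\varepsilon=Y-f(\Zb)$ and $J=J(\bl)$. All bounds below are uniform in such $\bl$. Since $K-\kappa_{\bl}$ is positive semidefinite, $\|f\|\le\|f\|_{\bl}$, and so $\Pn\varepsilon^2+\gamma_{1n}\|f\|^2\le J\le1$. With $X_1'$ an independent copy of $X_1$,
\[
\|E[Y\Phi(\Zb)]\|^2=\{M\,E[X_1X_1'\kappa_n(X_1,X_1')]\}^q=O(\sigma_n^q).
\]
Thus $\cE(f)\ge EY^2-2\langle E[Y\Phi(\Zb)],f\rangle\ge3^{-q}-C(\sigma_n^q/\gamma_{1n})^{1/2}$, which proves (i).

For (ii), all inequalities are understood to hold with probability tending to one. An average of $n$ independent, centered, uniformly bounded vectors in a Hilbert space is $O_P(n^{-1/2})$, by its second moment. As $n\sigma_n^q\to\infty$, we get $\|\Pn Y\Phi(\Zb)\|\le C\sigma_n^{q/2}$, and therefore
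\[
\Pn Y^2=\Pn Y\varepsilon+\langle\Pn Y\Phi(\Zb),f\rangle\le J^{1/2}\{1+C(\sigma_n^q/\gamma_{1n})^{1/2}\}.
\]
Since $\Pn Y^2\to3^{-q}$ and $\gamma_{1n}\le\sigma_n^q$, this yields $J\ge c\gamma_{1n}\sigma_n^{-q}$. It follows that $n\gamma_{1n}J\to\infty$, because (C5) gives $2\alpha_2<\alpha_2+(2q-1)\alpha_1+\alpha_3<1+q\alpha_1$.

The ridge regression formulas for the residual vector and the optimal value are
\[
\bm\varepsilon=n\gamma_{1n}(\Kb_{\bl}+n\gamma_{1n}\Ib)^{-1}\mathbf Y,\qquad
J=\gamma_{1n}\mathbf Y^T(\Kb_{\bl}+n\gamma_{1n}\Ib)^{-1}\mathbf Y=\Pn\varepsilon Y.
\]
The variable $\eta=X_{q+1}-Y/3$ has conditional mean zero given $\Zb$, so
\[
|\Pn\varepsilon\eta|\le|\Pn Y\eta|+\|f\|\,\|\Pn\eta\Phi(\Zb)\|\le O_P(n^{-1/2})\{1+(J/\gamma_{1n})^{1/2}\}=o_P(1)J.
\]
By \eqref{eq:approx} in dimension one, there is a function $\psi$ with $\|\psi\|_{\kappa_n}^2\le C/\sigma_n$ and $\psi(x)=x+O(1/n)$ on $[-1,1]$. Hence $\Pn\varepsilon\psi(X_{q+1})=J/3+\Pn\varepsilon\eta+O(1/n)\ge J/4$. Now differentiate the formula for $J$. Using that $\kappa_{\bl}-1$ is positive semidefinite, and then the Cauchy--Schwarz inequality, we obtain
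\begin{align*}
-\frac{\partial J}{\partial\lambda_{q+1}}
&=\frac1{n^2\gamma_{1n}}\sum_{i,j}\varepsilon_i\varepsilon_j\kappa_{\bl}(\Xb_i,\Xb_j)\kappa_n(X_{i,q+1},X_{j,q+1})\\
&\ge\frac{\|\Pn\varepsilon\,\kappa_n(\cdot,X_{q+1})\|_{\kappa_n}^2}{\gamma_{1n}}
\ge\frac{\{\Pn\varepsilon\psi(X_{q+1})\}^2}{\gamma_{1n}\|\psi\|_{\kappa_n}^2}
\ge c\gamma_{1n}\sigma_n^{1-2q}.
\end{align*}
The last quantity exceeds $\gamma_{2n}$ for large $n$. Increasing $\lambda_{q+1}$ from zero thus decreases $L_n$.
\end{proof}

\section{Discussion}

We have obtained the oracle property from three elementary steps: a tangent line bound at a fixed corner, a leave-one-out estimate for a single fit, and a conditional concentration bound for each noise feature. The truncation of the penalty makes this possible. Above $M/2$, increasing a weight costs nothing and cannot increase $J$, so the important weights never have to be estimated.

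The result for (C4) has no statistical content, and we do not claim that (C4$'$) is the condition YWZ intended. Theorem \ref{thm:counter} shows that some replacement is needed, and that for the two classes in Section 4 ours gives the exact threshold for $\alpha_2$, leaving only the boundary values open. We have not shown that (C4$'$) is necessary for every design.

Two limitations are shared with the original statement. First, (C3) holds for the squared and logistic losses, but not for the exponential loss that YWZ also list, as one sees by taking $f$ to be a large constant. That loss is therefore not covered. Second, the theorem asserts only that a suitable local minimizer exists. Whether coordinate descent finds it is a separate question.

\end{document}
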